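# A Sharp Sample Size Threshold for Regression with Total Variation in High-Dimensional Neuroimaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight maps fitted to brain images with a Total Variation (TV) penalty are read as maps of predictive regions, although the number $n$ of subjects is tiny compared with the number $P$ of voxels. We determine when this reading is justified. We study least squares with ridge, Lasso and isotropic TV penalties, for images made of an arbitrary large-scale component and short-range Gaussian fluctuations. In three dimensions there is a sharp threshold $n_c\asymp P^{1/3}\log P$, whose constant is the product of a lattice Sobolev constant and an isoperimetric ratio of the signal. Below it, the map tends to zero for every choice of the three weights. Above it, the map converges to the solution of a continuum TV problem whose regularization has a floor that no tuning removes. Nesterov's smoothing changes the answer: the smoothed estimator can be made consistent as soon as $n\gg P^{1/3}$, and no convex penalty on the magnitudes of the map and of its gradient improves this order. Between the two thresholds, a suitably smoothed problem finds the predictive regions and the exact problem loses them. The results hold in every dimension $d\ge3$.

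## I. Introduction

Predictive models in neuroimaging are expected to deliver a brain signature as well as a prediction. Spatial penalties serve this purpose. GraphNet [3] favors smooth weight maps, and TV [2] favors maps made of a few homogeneous regions.

Hadj-Selem et al. [1] combined TV with the elastic net. They minimized the resulting function by driving Nesterov's smoothing parameter [4] to zero, in an algorithm called CONESTA. With $199$ subjects and $286\,214$ voxels, they found coherent and reproducible regions where the elastic net alone gave scattered weights. Sparsity of the gradient does not explain this, since a large region has of the order of $P^{2/3}\approx4300$ boundary voxels.

We ask how many subjects this estimator needs, and what it converges to. On a grid of step $1/N$ in dimension $d$, it minimizes
$$F_N(\beta)=\frac1{2n}|y-X\beta|^2+\frac\lambda2\|\beta\|^2+\kappa\|\beta\|_1+\gamma\,\mathrm{TV}_{N,\mu}(\beta),\tag{1}$$
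where $\mu\ge0$ is the smoothing parameter and $\mu=0$ gives the exact penalty.

Four lines of earlier work are closest.

(i) Compressed sensing gives sufficient sample sizes for TV minimization [5], [6]. In particular, the Sobolev inequality of Needell and Ward [5, Cor. 8] yields approximate noiseless recovery from $N^{d-2}$ Gaussian measurements, times a power of $\log N$. An exact transition is known in one dimension, for $n$ proportional to $P$ [7].

(ii) Upper bounds on the risk are known for scalar-on-image regression [8] and for TV denoising [9]. We take from [9] the use of the lattice Green function to control the noise.

(iii) Many weak features can absorb the residual and act as an implicit penalty. This is understood for the $\ell_2$ norm [10] and the $\ell_1$ norm [11]. The latter analysis exhibits the factor $2\log(P/n)$ that also appears here.

(iv) Gordon's inequality [12] gives lower bounds on the training error with sharp constants. Our Lemma 4 adapts the "optimistic rate" bound of Zhou et al. [13].

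To our knowledge, neither a necessary sample size for approximate recovery of a fixed map by (1), nor the limit of the estimator at that sample size, was known for $d\ge3$.

Our first contribution is that limit (Theorem 1). The main difficulty is that TV is not separable. We must show that fitting the signal and fitting the noise have exactly additive costs, and we do so by building a dual field that flows around the peaks of the noise.

The second is a sharp threshold at $n\asymp N^{d-2}\log N$, with failure below it holding simultaneously for all weights (Theorem 2).

The third is the exact order $N^{d-2}$ of the sample size needed by the smoothed estimator (Theorem 3).

### A. Formulating the regression on a refining grid

Fix $d\ge3$ and a nonempty bounded open set $\Omega$ with $\vartheta\overline\Omega\subset\Omega$ for all $0<\vartheta<1$. The mask $V$ consists of the $v\in\mathbb Z^d$ whose voxel $(v+[0,1)^d)/N$ lies in $\Omega$, so $P=|V|\asymp N^d$. A map $\beta\in\mathbb R^V$ is extended by zero and identified with a step function.

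We write $\|\cdot\|$, $\|\cdot\|_1$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm, the $L^1$ norm and the $L^2$ product. We write $|\cdot|_p$ and $(\cdot,\cdot)$ for their unnormalized lattice versions. Vector fields carry the Euclidean norm $|\cdot|$ at each site.

The data have two independent sources.

- The pairs $(A_i,s_i)\in L^2(\Omega)\times\mathbb R$ are i.i.d. with finite second moments, and are otherwise arbitrary. They describe large-scale anatomy and the response.
- The $\xi_i$ are independent fields of i.i.d. $\mathcal N(0,1)$ variables on $\mathbb Z^d$. They generate short-range fluctuations through a fixed, finitely supported kernel $k$. We assume that $\sum_vk_v=1$ and that the Fourier transform $\hat k$ has no zero. White noise is the case $k=\delta_0$.

Fix $f\in L^2(\Omega)$ and let $f_N\in\mathbb R^V$ be its voxel averages. The model is
$$(X\beta)_i=\langle A_i,\beta\rangle+W_i(\beta),\qquad y_i=s_i+W_i(f_N),\qquad W_i(\beta)=N^{-d/2}(k*\xi_i,\beta).$$
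In this scaling, signal and fluctuations are comparable after averaging over a fixed region.

Let $K$ be the adjoint of convolution by $k$. The training error is $r_N(\beta)=|y-X\beta|/\sqrt n$. The prediction error $\tau_N$ and its continuum form $\tau$ are given by
$$\tau_N(\beta)^2=\mathbb E(s-\langle A,\beta\rangle)^2+\|K(\beta-f_N)\|^2,\qquad \tau(u)^2=\mathbb E(s-\langle A,u\rangle)^2+\|u-f\|^2 .$$
Put $g=f+\mathbb E[sA]$ and $\Sigma=I+\mathbb E[A\otimes A]$. Then $\tau(u)^2=\tau(0)^2-2\langle g,u\rangle+\langle\Sigma u,u\rangle$. The target map is $\beta^\circ=\Sigma^{-1}g$, and the irreducible error is $\sigma=\tau(\beta^\circ)$.

If $s=\langle A,f\rangle$ plus independent centered noise, this is the usual linear model with $\beta^\circ=f$. If $f=0$, the response can be any variable, such as a diagnosis, and the anatomy is observed with noise.

Throughout, $N\to\infty$ and $n=n(N)\to\infty$. "W.h.p." means with probability tending to one.

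## II. Nesterov's smoothing and its continuum form

Let $\nabla$ be the forward difference gradient and $T(b)=\sum_{v\in\mathbb Z^d}|\nabla b_v|$. The smoothed penalty and its continuum form are
$$\mathrm{TV}_{N,\mu}(\beta)=N^{-d}\sum_{v\in\mathbb Z^d}\max_{|\alpha_v|\le1}\Big\{\alpha_v\cdot N\nabla\beta_v-\frac\mu2|\alpha_v|^2\Big\},\tag{2}$$
$$\mathrm{TV}_\mu(u)=\sup\Big\{-\int u\operatorname{div}z-\frac\mu2\int|z|^2:\ z\in C_c^\infty(\mathbb R^d;\mathbb R^d),\ |z|\le1\Big\}.\tag{3}$$
Functions $u\in L^2(\Omega)$ are extended by zero. We omit $\mu$ when it is zero, so $\mathrm{TV}_N=N^{1-d}T$. Our $\mu$ is $N$ times the parameter in [1].

The lattice enters the results through a single Sobolev constant,
$$S=\sup\big\{|Kb|_2/T(b):\ b\neq0\text{ finitely supported}\big\}.$$
The lattice Sobolev inequality gives $0<S\le|k|_1/(2\sqrt d)$. For white noise, testing a single voxel gives $S\ge1/(d+\sqrt d)$. The sample size enters through
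$$\rho_N=2S\sqrt{\frac{N^{d-2}\log N}{n}}.$$

For $c\in(0,\infty]$ and $x\ge0$, define the Huber function
$$H_c(x)=\min_{r\ge0}\Big\{\frac{r^2}2+c\,(x-r)_+\Big\},\qquad H_\infty(x)=\frac{x^2}2.$$
It is convex and strictly increasing, with derivative $\min(x,c)$. For $\rho\in[0,\infty)$ and $\gamma>0$, the limit problem is to minimize over $L^2(\Omega)$
$$\Phi(u)=H_{\gamma/\rho}(\tau(u))+J(u),\qquad J(u)=\frac\lambda2\|u\|^2+\kappa\|u\|_1+\gamma\,\mathrm{TV}_\mu(u).\tag{4}$$

## III. The sample size threshold

All proofs are in the Appendix.

### A. Continuum limit

**Theorem 1 (Limit of the estimator).** *Let $\rho_N\to\rho\in[0,\infty)$, and fix $\gamma>0$ and $\lambda,\kappa,\mu\ge0$. Let $\hat\beta$ satisfy $F_N(\hat\beta)\le\min F_N+o_P(1)$. Then, in probability,*
$$\min F_N\to\min\Phi,\qquad \operatorname{dist}_{L^2}(\hat\beta,\operatorname{argmin}\Phi)\to0,\qquad r_N(\hat\beta)-\min\{\tau_N(\hat\beta),\gamma/\rho\}\to0.$$
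*The minimizer of $\Phi$ is unique if $\sigma>0$ or $\lambda>0$.*

The theorem covers the output of any solver whose duality gap tends to zero.

The Huber function arises because the estimator can also fit the data with spikes a few voxels wide. They vanish in $L^2$ and remove one unit of training error for $1/\rho$ units of TV. By the first-order conditions, a minimizer $u$ with $\tau(u)>0$ also minimizes
$$\tfrac12\tau^2+\max\{1,\rho\,\tau(u)/\gamma\}\,J .$$
This is a Rudin–Osher–Fatemi problem [14] whose TV weight is at least $\rho\sigma$, however small $\gamma$ is.

### B. Determining the critical sample size

The strength of the signal is measured by Meyer's dual norm [15]:
$$\|g\|_*=\sup_{u\ne0}\frac{\langle g,u\rangle}{\mathrm{TV}(u)}=\sup_{E\subset\Omega}\frac{|\int_Eg|}{\operatorname{Per}(E)}.$$
Assume $0<\|g\|_*<\infty$, which holds for every nonzero $g\in L^d$. Set
$$\rho_c=\frac{\|g\|_*}{\tau(0)},\qquad n_c=\frac{4S^2\,\tau(0)^2}{\|g\|_*^2}\,N^{d-2}\log N,\tag{5}$$
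so that $n/n_c=(\rho_c/\rho_N)^2$. Let $\mathcal M_N$ be the set of all minimizers of (1) with $\mu=0$, as $(\lambda,\kappa,\gamma)$ ranges over $[0,\infty)^3\setminus\{0\}$.

**Theorem 2 (Sharp threshold for the exact penalty).** *Let $\rho_N\to\rho\in[0,\infty]$.*

*(i) If $\lim n/n_c<1$, then*
$$\sup_{\beta\in\mathcal M_N}\|\beta\|_1=o_P(1),\qquad \inf_{\beta\in\mathcal M_N}\tau_N(\beta)\ge\tau(0)-o_P(1).$$

*(ii) If $\lim n/n_c>1$, fix $\kappa=\mu=0$, $\lambda\ge0$ and $0<\gamma<\|g\|_*$. Then all minimizers of $\Phi$ are nonzero, and for some $\eta>0$ the minimizer of (1) satisfies $\tau_N(\hat\beta)\le\tau(0)-\eta$ w.h.p.*

*(iii) If $\sigma>0$ and $\lim n/n_c<\infty$, then for some $\eta>0$ we have $\inf_{\beta\in\mathcal M_N}\|\beta-\beta^\circ\|\ge\eta$ w.h.p. If $n/n_c\to\infty$, some deterministic choice of weights gives $\|\hat\beta-\beta^\circ\|=o_P(1)$.*

The negative statements are uniform in the weights. They therefore apply to cross-validation, and even to an oracle that knows $\beta^\circ$.

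### C. Analysis of the smoothed estimator

Call *first-order* any penalty
$$\sum_v\phi_0(|\beta_v|)+\sum_v\phi_1(N|\nabla\beta_v|),$$
where $\phi_0,\phi_1:[0,\infty)\to[0,\infty)$ are convex and vanish at $0$. Each must be zero or strictly increasing, and they must not both be zero. They may depend on $N$ and on the data. This class contains GraphNet and the penalty in (1) for every $\mu$.

**Theorem 3 (Sample size with smoothing).**

*(i) If $n/N^{d-2}\to\infty$, take $\lambda=\kappa=0$, $\mu=\sqrt{\log N}$ and $\gamma=\mu\,(N^{d-2}/n)^{1/4}$. Then the minimizer of (1) satisfies $\|\hat\beta-\beta^\circ\|=o_P(1)$.*

*(ii) If $n=o(N^{d-2})$, the least-squares estimators with a first-order penalty satisfy $\|\hat\beta\|_1=O_P(\sqrt{n/N^{d-2}})$, uniformly over all such penalties. Among penalties with $\phi_1=0$, the bound $\|\hat\beta\|_1=O_P(\sqrt{n/N^d})$ holds whenever $n=o(N^d)$. In both cases $\tau_N(\hat\beta)\ge\tau(0)-o_P(1)$.*

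*(iii) Fix $\rho_c<\rho<\infty$, $\gamma>0$ and $\lambda=\kappa=0$, and let $u_\mu$ minimize $\Phi$. Then $u_\mu\to\beta^\circ$ in $L^2$ as $\mu\to\infty$, whereas*
$$\mathrm{TV}(u_\mu)\le\frac{\mu|\Omega|}{2(1-\rho_c/\rho)}.$$

By (iii) and Theorem 1, a continuation in $\mu$ below the threshold starts near the target map and ends at zero.

The table summarizes the case $d=3$, $\sigma>0$, where $N\asymp P^{1/3}$. "Null" means no better than the zero predictor, for every tuning. The other entries refer to suitable tuning.

| Sample size | Elastic net | With exact TV | With smoothed TV |
|---|---|---|---|
| $n\ll N$ | null | null | null |
| $n\gg N$, $\lim n/n_c<1$ | null | null | consistent |
| $1<\lim n/n_c<\infty$ | null | informative, biased | consistent |
| $N\log N\ll n\ll N^3$ | null | consistent | consistent |

## IV. Examples

### A. A spherical region where the limit is known

Let $A=0$, $\mathbb Es^2=\sigma^2$ and $f=1_B$, where $B\subset\Omega$ is a ball of radius $R$. Take $\lambda=\kappa=\mu=0$.

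The isoperimetric inequality gives $|\langle1_B,u\rangle|\le(R/d)\,\mathrm{TV}(u)$, with equality at $u=1_B$. Hence $\|g\|_*=R/d$. Moreover, projecting $u$ onto the multiples of $1_B$ does not increase TV, and it decreases $\tau$ unless $u$ is already such a multiple. For $\rho<\rho_c$ and $\gamma<R/d$, a one-dimensional minimization then gives
$$\hat\beta\to(1-\vartheta)1_B,\qquad \vartheta=\max\Big\{\frac{\gamma d}R,\ \frac{\rho\sigma}{\sqrt{R^2/d^2-\rho^2|B|}}\Big\}.$$
For $d=3$, formula (5) becomes
$$n_c=48\pi S^2\Big(1+\frac{\sigma^2}{|B|}\Big)\,RN\log N.$$
At a given signal-to-noise ratio, the number of subjects thus scales with the *radius* $RN$ of the region in voxels, rather than with its surface or its volume.

For $\sigma=0$ the transition is all-or-nothing. Below $n_c$ every tuning gives the zero map in the limit. Above $n_c$ a small $\gamma$ gives an arbitrarily small $L^2$ error.

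### B. Stability of the maps

Under Theorem 2(ii) with $\sigma>0$, two training sets of size $n$ give maps with the same nonzero limit $u$, whether or not they overlap. The normalized inner product of the two maps therefore tends to one. For all but countably many $a>0$, the regions $\{|\hat\beta|>a\}$ converge in measure to $\{|u|>a\}$.

This gives an asymptotic account of the reproducibility reported in [1]. By Theorem 2(iii), reproducible maps can still be biased.

## V. Conclusion

The results can be summarized in three points.

1. TV regression begins to recover a three-dimensional map at the sharp sample size (5), of order $P^{1/3}\log P$. The elastic net needs order at least $P$.
2. At that scale the estimator solves the deterministic problem (4).
3. The smoothing parameter has a statistical role. Keeping it positive lowers the required sample size to the order $P^{1/3}$, which is optimal among first-order penalties.

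The statements are asymptotic, and we do not claim that (5) is numerically accurate at the size of [1]. The constant $S$ is given by a variational formula rather than in closed form. Our TV charges the jump to the zero background, whereas [1] drops differences across the boundary of the mask, and this may change the constant. Recovery is meant in $L^2$, not as exact recovery of signs.

## Appendix: Proofs

Let $V^+=V\cup\bigcup_j(V-e_j)$, which contains the support of $\nabla\beta$. Let $\nabla^*$ be the adjoint of $\nabla$, and let $B_r(v)$ be the Euclidean lattice ball, with $B_r=B_r(0)$. For a smooth function $\varphi$, put $\varphi^N_v=\varphi(v/N)$. Set
$$t=2\sqrt{\log N},\qquad\text{so that}\qquad\rho_N=St\,N^{d/2-1}/\sqrt n.$$
Constants $C$ do not depend on $N$ or on the small parameter $\epsilon$.

### A. Deterministic facts

**Lemma 1.** *Let $c_k=\min|\hat k|>0$ and fix $\mu\ge0$.*

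*(a) We have $\tau_N(\beta)\ge c_k\|\beta-f_N\|$. If $\beta_N\rightharpoonup u$ in $L^2$, then*
$$\tau_N(\beta_N)^2\ge\tau(u)^2+c_k^2\|\beta_N-u\|^2-o(1).$$
*If the convergence is strong, then $\tau_N(\beta_N)\to\tau(u)$.*

*(b) We have $\|\beta\|_1\le C\,\mathrm{TV}_N(\beta)$. Sequences with bounded $\mathrm{TV}_{N,\mu}$ are precompact in $L^1$.*

*(c) Every $u\in L^2(\Omega)$ is an $L^2$ limit of functions $\varphi\in C_c^\infty(\Omega)$ with $\mathrm{TV}_\mu(\varphi)\le\mathrm{TV}_\mu(u)$. For such $\varphi$, $\mathrm{TV}_{N,\mu}(\varphi^N)\to\mathrm{TV}_\mu(\varphi)$.*

*Proof.* (a) On $L^2(\mathbb R^d)$, $K$ is a Fourier multiplier of modulus at least $c_k$. Both $K$ and its adjoint tend strongly to the identity. Write
$$K(\beta_N-f_N)=K(\beta_N-u)+K(u-f_N).$$
The first term tends weakly to $0$ and the second strongly to $u-f$. The term of $\tau_N^2$ involving $A$ converges by dominated convergence.

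(b) For the inequality, sum differences along lattice lines. The step function $\beta$ has total variation at most $\sqrt d\,\mathrm{TV}_N(\beta)\le\sqrt d\,(\mathrm{TV}_{N,\mu}(\beta)+C\mu)$, so compactness in $BV$ applies.

(c) For $0<\vartheta<1$, the function $u(\cdot/\vartheta)$ has compact support in $\Omega$. Testing $u$ against $\vartheta z(\vartheta\,\cdot)$ in (3) gives $\mathrm{TV}_\mu(u(\cdot/\vartheta))\le\vartheta^{d-2}\mathrm{TV}_\mu(u)$. Mollification does not increase $\mathrm{TV}_\mu$, by convexity and translation invariance. The last claim is the convergence of Riemann sums. ∎

By (a), a sequence with bounded $\tau_N$ is bounded in $L^2$. Hence
$$\|\beta_N\|_1\to0\quad\Longrightarrow\quad\liminf\tau_N(\beta_N)\ge\tau(0).\tag{6}$$

The next lemma shows that a local source can be routed on top of any constant background flow, at almost no extra cost.

**Lemma 2 (Local routing).** *For $r\ge1$ and $\epsilon>0$ there is $R(r,\epsilon)\ge r$ with the following property. Let $z\in\mathbb R^d$ with $|z|\le1$. Let $p$ be a field supported in $B_r$ such that $(p,\nabla b)\le T(b)$ for all finitely supported $b$. Then some field $q$ supported in $B_{R(r,\epsilon)}$ satisfies*
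$$\nabla^*q=\nabla^*p,\qquad |z+q_v|\le1+\epsilon\quad\text{for all }v.$$

*Proof. Step 1: $z=0$.* Let $\mathcal D$ be the space of finitely supported fields with $\nabla^*=0$. By the Hahn–Banach theorem in $c_0$, we have $\operatorname{dist}_\infty(p,\mathcal D)=(p,h)$ for some $h\perp\mathcal D$ with $|h|_1\le1$. Unit flows around lattice squares lie in $\mathcal D$, so $h=\nabla b$ for some $b:\mathbb Z^d\to\mathbb R$.

Let $\bar b_m$ be the mean of $b$ on the shell $m\le|v|_\infty\le3m$. Let $\chi_m$ be a $1/m$-Lipschitz cutoff, equal to $1$ for $|v|_\infty\le m+1$ and to $0$ for $|v|_\infty\ge2m+1$. Put $b_m=\chi_m(b-\bar b_m)$. The product rule and the $\ell^1$ Poincaré inequality on the shell give
$$|\nabla b_m-h|_1\le C\sum_{|v|_\infty\ge m}|h_v|\to0.$$
Therefore $(p,h)=\lim(p,\nabla b_m)\le\lim T(b_m)\le1$. So there is a finitely supported $q^1$ with $\nabla^*q^1=\nabla^*p$ and $|q^1|_\infty<1+\epsilon$.

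The support can be bounded uniformly in $p$. Indeed, the admissible $\nabla^*p$ form a compact subset of the finite-dimensional space $\{\nabla^*p:\operatorname{supp}p\subset B_r\}$. For $R\ge r$, the quantity
$$m_R(\nabla^*p)=\min\{|q|_\infty:\operatorname{supp}q\subset B_R,\ \nabla^*q=\nabla^*p\}$$
is a norm on that space. The increasing open sets $\{m_R<1+\epsilon\}$ cover the compact set, so one of them contains it. We may thus take $q^1$ supported in $B_{R_1-1}$, with $R_1\ge2$ depending only on $r$ and $\epsilon$.

*Step 2: general $z$.* For $\epsilon'>0$, let
$$\chi(v)=\min\{1,(1-\epsilon'\log(|v|/R_1))_+\},\qquad \psi_{ij}(v)=\frac{z_iv_j-z_jv_i}{d-1}.$$
With $D_j^-$ the backward difference, define $\omega_i=\sum_jD_j^-(\chi\psi_{ij})$. Since $\psi$ is antisymmetric, $\nabla^*\omega=0$. Since $\sum_jD_j^-\psi_{ij}=z_i$, we have
$$\omega_i(v)=\chi(v)z_i+\sum_j\psi_{ij}(v-e_j)\,D_j^-\chi(v).$$
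Hence $\omega=z$ on $B_{R_1-1}$ and $|\omega-\chi z|\le C\epsilon'$ everywhere. Also $\omega$ vanishes outside the ball of radius $R_1e^{1/\epsilon'}+1$.

Take $\epsilon'=\epsilon/C$ and $q=q^1-\omega$. On $B_{R_1-1}$ we have $z+q=q^1$. Elsewhere $|z+q|\le(1-\chi)|z|+\epsilon$. ∎

### B. Decomposition of the noise

Let $G$ be the lattice Green function, so that $\nabla^*\nabla G=\delta_0$. The Fourier transform of $\nabla G$ is $O(1/|\omega|)$ at frequency $\omega$, which is square integrable because $d\ge3$. So $a=k*\nabla G$ lies in $\ell^2$ and $\nabla^*a=k$. For a standard Gaussian field $\xi$ and $\beta\in\mathbb R^V$,
$$(k*\xi,\beta)=(a*\xi,\nabla\beta).\tag{7}$$

**Lemma 3 (Dual field).** *Fix $\delta>0$ and a test field $z$ as in (3). W.h.p. there are a field $\alpha$ on $V^+$ and a function $\nu$ with*
$$|\alpha|_\infty\le1+\delta,\qquad N^{-d}|\alpha|_2^2\le\int|z|^2+\delta,\qquad|\nu|_2^2\le N^{d-2},$$
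*such that, for all $\beta\in\mathbb R^V$,*
$$(k*\xi,\beta)=St\,(\alpha-z^N,\nabla\beta)+(\nu,\beta).\tag{8}$$

*Proof. Step 1: background.* Fix a small $\epsilon>0$. Split $a=a'+a''$, with $a'\ne0$ supported in $B_{r_0}$ and $|a''|_2\le\epsilon$. Put $\epsilon_1=\epsilon/|a'|_1$ and $U=V^++B_{r_0}$.

Call $v\in U$ a *peak* if $|\xi_v|>\epsilon_1t$. On $U$, write $\xi=\xi^{\rm lo}+\xi^{\rm pk}$, where $\xi^{\rm pk}$ is the restriction to the peaks. Set $p^0=a''*\xi+a'*\xi^{\rm lo}$.

The components of $a''*\xi$ have variance at most $\epsilon^2$, and $|a'*\xi^{\rm lo}|\le\epsilon t$. A union bound gives, w.h.p.,
$$|p^0_v|\le C\epsilon t\quad\text{for all }v\in V^+.$$

*Step 2: clusters.* Sites are peaks independently, with probability at most $2N^{-2\epsilon_1^2}$. So there are $o_P(N^d)$ peaks. Fix an integer $L>d/(2\epsilon_1^2)$. For any fixed radius, w.h.p. no ball of that radius centered in $U$ contains more than $L$ peaks.

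We may assume that $R(\cdot,\epsilon)$ in Lemma 2 is nondecreasing. Define
$$\ell_1=1,\qquad R_j=R(\ell_j+r_0,\epsilon),\qquad \ell_{j+1}=\ell_j+2R_j.$$
We group the peaks into clusters, maintaining the following property: a cluster of $j$ peaks lies in $B_{\ell_j}(v)$ for one of its peaks $v$, called its center. Its *halo* is $B_{R_j}(v)$.

Start from singletons. Whenever two halos meet, merge the two clusters and keep either center. If their sizes are $i\le j$, the union lies within $\ell_j+2R_j\le\ell_{i+j}$ of that center, so the property persists.

The first cluster to exceed size $L$ would have at most $2L$ peaks, and would lie in a ball of radius $\ell_{2L}$. W.h.p. this does not happen. The process therefore ends with clusters of size at most $L$ and disjoint halos.

*Step 3: large clusters.* Let $\xi_Q$ be the restriction of $\xi$ to a cluster $Q$. Call $Q$ *large* if $|\xi_Q|_2>(1+\epsilon)t$. Put $Y_v=\sum_{w\in B_{\ell_L}(v)}\xi_w^2$, a chi-square variable with a fixed number of degrees of freedom. Then
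$$\sum_{Q\text{ large}}|\xi_Q|_2^2\le\sum_{v\in U}Y_v\,1\{Y_v>(1+\epsilon)^2t^2\}.$$
The right side has expectation at most $N^{d-2(1+\epsilon)^2+o(1)}=o(N^{d-2})$. Hence
$$\nu=\nabla^*\Big(a'*\sum_{Q\text{ large}}\xi_Q\Big)$$
satisfies $|\nu|_2^2\le N^{d-2}$ w.h.p.

*Step 4: the other clusters.* Let $Q$ be a cluster that is not large, with center $v$. Put $p_Q=a'*\xi_Q$ and $\Lambda=(S+\epsilon)(1+\epsilon)t$. For finitely supported $b$,
$$(p_Q,\nabla b)=(\xi_Q,Kb)-(a''*\xi_Q,\nabla b)\le(S+\epsilon)|\xi_Q|_2\,T(b)\le\Lambda T(b).$$
Apply Lemma 2, translated to $v$, to $p_Q/\Lambda$ and the vector $(St/\Lambda)z_v^N$. After rescaling, we obtain $q_Q$ supported in the halo, with
$$\nabla^*q_Q=\nabla^*p_Q,\qquad|St\,z_v^N+q_Q|_\infty\le(1+\epsilon)\Lambda.$$

On $V^+$, set
$$\alpha=z^N+\frac1{St}\Big(p^0+\sum_{Q\text{ not large}}q_Q\Big).$$
Then (8) follows from (7). The halos are disjoint, and $z^N$ varies by $o(1)$ on each, so $|\alpha|\le1+C\epsilon+o(1)$. The halos cover $o_P(N^d)$ sites, and $|\alpha-z^N|\le C\epsilon$ outside them. Taking $\epsilon$ small gives both bounds on $\alpha$. ∎

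### C. Lower bound on the training error

We use Gordon's inequality in the form of [12, Thm. 3]. Let $Z,\eta,h$ have independent $\mathcal N(0,1)$ entries. For $w,\theta$ in compact sets and continuous $\psi$,
$$\mathbb P\Big(\min_w\max_\theta\{\theta^\top Zw+\psi(w,\theta)\}<0\Big)\le2\,\mathbb P\Big(\min_w\max_\theta\{|w|\,\eta^\top\theta+|\theta|\,h^\top w+\psi(w,\theta)\}\le0\Big).$$
Let $W$ denote a copy of $W_1$.

**Lemma 4.** *Let $\Gamma_N$ be deterministic and continuous, and suppose that w.h.p. $W(\beta)/\sqrt n\le\Gamma_N(\beta)$ for all $\beta\in\mathbb R^V$. Then for each $\delta>0$, w.h.p.,*
$$r_N(\beta)\ge\tau_N(\beta)-\Gamma_N(\beta)-\delta(1+\|\beta\|)\quad\text{for all }\beta.\tag{9}$$

*Proof.* Put $w=N^{-d/2}K(\beta-f_N)$, which determines $\beta$, and $m_i(\beta)=\langle A_i,\beta\rangle-s_i$. Then $X\beta-y=Zw+m(\beta)$, where the rows of $Z$ are restrictions of the $\xi_i$.

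Condition on the $(A_i,s_i)$ and apply Gordon's inequality with $\theta$ in the unit sphere and $\beta$ in increasing balls. Take $\psi$ to be $\theta^\top m(\beta)$ minus $\sqrt n$ times the right side of (9). The term $h^\top w$ has the law of $W(f_N)-W(\beta)$ as a process. So it suffices to prove that, w.h.p. and for all $\beta$,
$$n^{-1/2}\Big(\big||w|\eta+m(\beta)\big|+W(f_N)-W(\beta)\Big)>\tau_N(\beta)-\Gamma_N(\beta)-\delta(1+\|\beta\|).$$

Apply the law of large numbers in Hilbert space to $\eta_i^2$, to $\eta_i(A_i,s_i)$ and to $(A_i,s_i)\otimes(A_i,s_i)$. It gives, uniformly in $\beta$,
$$n^{-1}\big||w|\eta+m(\beta)\big|^2=\tau_N(\beta)^2+o_P(1)(1+\|\beta\|)^2.$$
Since $W(f_N)=O_P(1)$, the hypothesis finishes the proof. ∎

We argue pathwise from now on. Given countably many events that hold w.h.p., every subsequence has a further subsequence along which, almost surely, each of them holds for all large $N$. We call such a subsequence *good*. To prove convergence in probability, it suffices to prove almost sure convergence along good subsequences. The events used are indexed by rational $\delta$ and by countable $C^1$-dense families of test fields $z$ and test functions $\varphi$.

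**Proposition 5.** *Let $\rho_N\to\rho<\infty$ and fix $\mu\ge0$. Almost surely along a good subsequence, every sequence $\beta_N$ with bounded $r_N$ and bounded $\mathrm{TV}_{N,\mu}$ is bounded in $L^2$. Suppose moreover that $\beta_N\rightharpoonup u$ and that $r_N(\beta_N)$, $\tau_N(\beta_N)$, $\mathrm{TV}_{N,\mu}(\beta_N)$ converge to $\bar r,\bar\tau,\bar T$. Then*
$$\bar T\ge\mathrm{TV}_\mu(u),\qquad\tau(u)\le\bar\tau\le\bar r+\rho\,\big(\bar T-\mathrm{TV}_\mu(u)\big).\tag{10}$$

*Proof.* Put $D_N(\beta)=N^{1-d}(z^N,\nabla\beta)-\frac\mu2\int|z|^2$. Use $\alpha/(1+\delta)$ from Lemma 3 as a competitor in (2). With (8), this gives
$$\frac{W(\beta)}{\sqrt n}\le\rho_N\Big[(1+\delta)\mathrm{TV}_{N,\mu}(\beta)-D_N(\beta)+\frac{\mu\delta}2\Big]+\sqrt{\frac{N^{d-2}}n}\,\|\beta\|.$$
Here $N^{d-2}/n\to0$, because $\rho_N$ is bounded. Apply Lemma 4 with the right side as $\Gamma_N$.

For $z=0$ and small $\delta$, Lemma 1(a) gives the $L^2$ bound. For general $z$, summation by parts gives
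$$D_N(\beta_N)\to-\int u\operatorname{div}z-\frac\mu2\int|z|^2.$$
Let $N\to\infty$ in (9), then $\delta\to0$, and optimize over $z$. This yields the upper bound on $\bar\tau$. The lower bound is Lemma 1(a). Finally, using $z^N$ in (2) gives $\mathrm{TV}_{N,\mu}\ge D_N-o(1)$, hence $\bar T\ge\mathrm{TV}_\mu(u)$. ∎

### D. Fitting the residual

**Proposition 6.** *Fix $\varphi\in C_c^\infty(\Omega)$ and put $\Delta=y-X\varphi^N$. Then $|\Delta|/\sqrt n\to\tau(\varphi)$ in probability. Moreover:*

*(a) If $n=O(N^{d-2}\log N)$ and $\delta>0$, then w.h.p. some $w\in\mathbb R^V$ satisfies*
$$Xw=\Delta,\qquad\|w\|\le\delta,\qquad\rho_N\mathrm{TV}_N(w)\le\tau(\varphi)+\delta.$$

*(b) If $n=o(N^d)$, then w.h.p. $Xw=\Delta$ has a solution with $|w|_\infty=O_P(\sqrt{n/N^d})$.*

*Proof.* The first claim is the law of large numbers. We may assume $\Delta\neq0$.

Choose a finitely supported $b$ with $|Kb|_2=1$ and $T(b)\le(1+\epsilon)/S$. Take $m\asymp N^d$ translates $b^j$ supported in $V$, so far apart that the $b^j$ have disjoint supports and so do the $Kb^j$. Let $M$ be the $n\times m$ matrix with columns $N^{d/2}Xb^j$. We claim that
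$$M=Z+E,\qquad Z\text{ standard Gaussian and independent of }\Delta,\qquad|E|_{\rm op}=O_P(\sqrt n).\tag{11}$$

By Bessel's inequality, the contribution of the $A_i$ to $M$ has squared Frobenius norm at most $|b|_2^2\sum_i\|A_i\|^2=O_P(n)$. The remaining entries are $(\xi_i,Kb^j)$.

The vector $\Delta$ depends on $\xi_i$ only through $(\xi_i,h)$, for one deterministic unit vector $h$. Replace that coordinate of each $\xi_i$ by an independent copy. The entries $(\xi_i,Kb^j)$ then form a standard Gaussian matrix $Z$ independent of $\Delta$. The change is a rank-one matrix of norm $O_P(\sqrt n)$, since the $Kb^j$ are orthonormal. This proves (11).

(a) Condition on $\Delta$ and put $\theta_0=\Delta/|\Delta|$. Let $\mathcal J$ index the columns with $\theta_0^\top Z_j\ge(1-\epsilon)t$. Its size is binomial with mean $N^{d-2(1-\epsilon)^2+o(1)}$, so $|\mathcal J|/n\to\infty$ in probability.

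Put $\zeta=Z_{\mathcal J}^\top\theta_0$, so that $|\zeta|\ge(1-\epsilon)t\sqrt{|\mathcal J|}$. Let $Z'$ be the component of $Z_{\mathcal J}$ orthogonal to $\theta_0$. Given $\mathcal J$ and $\zeta$, it is a standard Gaussian $(n-1)\times|\mathcal J|$ matrix. Its smallest singular value is therefore $(1-o_P(1))\sqrt{|\mathcal J|}$, and $|Z'\zeta|=O_P(\sqrt n)|\zeta|$.

For $\theta=x\theta_0+\theta'$ with $\theta'\perp\theta_0$, expanding the square gives, uniformly in $\theta$,
$$|Z_{\mathcal J}^\top\theta|^2\ge(1-o_P(1))\big(x^2|\zeta|^2+|\mathcal J||\theta'|^2\big).$$
The bracket is at least $|\mathcal J||\theta|^2$, and $|E|_{\rm op}^2=o_P(|\mathcal J|)$. So the same bound holds for $M_{\mathcal J}$, which thus has full row rank. The least-norm solution of $M_{\mathcal J}c=\Delta$ satisfies, w.h.p.,
$$|c|_2=\sup_{\theta\ne0}\frac{\theta^\top\Delta}{|M_{\mathcal J}^\top\theta|}\le\frac{|\Delta|}{(1-2\epsilon)\,t\sqrt{|\mathcal J|}}.$$

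Take $w=N^{d/2}\sum_{j\in\mathcal J}c_jb^j$. Then $Xw=\Delta$ and $\|w\|=|b|_2|c|_2=o_P(1)$. Also
$$\mathrm{TV}_N(w)\le N^{1-d/2}\,T(b)\sqrt{|\mathcal J|}\,|c|_2\le\frac{1+\epsilon}{1-2\epsilon}\cdot\frac{|\Delta|}{\rho_N\sqrt n}.$$
Taking $\epsilon$ small proves (a).

(b) Symmetrization and contraction give
$$\mathbb E\sup_{|\theta|=1}\Big||Z^\top\theta|_1-m\sqrt{2/\pi}\Big|\le4\sqrt{mn}.$$
Also $|E^\top\theta|_1\le\sqrt m\,|E|_{\rm op}|\theta|$. Since $n=o(m)$, w.h.p. $|M^\top\theta|_1\ge m|\theta|/2$ for all $\theta$. By duality, $Mc=\Delta$ has a solution with $|c|_\infty\le2|\Delta|/m$. Take $w=N^{d/2}\sum_jc_jb^j$. ∎

Along a good subsequence, (a) and a diagonal choice provide $w_N$ with
$$Xw_N=\Delta,\qquad\|w_N\|\to0,\qquad\limsup\rho_N\mathrm{TV}_N(w_N)\le\tau(\varphi).\tag{12}$$

### E. Proof of Theorem 1

Work along a good subsequence on which the optimization error tends to zero almost surely.

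*Upper bound.* Let $\rho>0$ and $\vartheta\in[0,1]$. The map $\varphi^N+\vartheta w_N$ has residual $(1-\vartheta)\Delta$. Definition (2) gives $\mathrm{TV}_{N,\mu}(\beta+w)\le\mathrm{TV}_{N,\mu}(\beta)+\mathrm{TV}_N(w)$. So by (12),
$$\limsup\min F_N\le\tfrac12(1-\vartheta)^2\tau(\varphi)^2+\frac\gamma\rho\,\vartheta\,\tau(\varphi)+J(\varphi).$$
The minimum over $\vartheta$ is $\Phi(\varphi)$. If $\rho=0$, the competitor $\varphi^N$ gives the same bound. By Lemma 1(c), $\limsup\min F_N\le\inf\Phi$.

*Lower bound.* The quantities $r_N(\hat\beta)$ and $\mathrm{TV}_{N,\mu}(\hat\beta)$ are now bounded. Pass to any further subsequence as in Proposition 5. By (10) and weak lower semicontinuity of the norms,
$$\liminf F_N(\hat\beta)\ge\tfrac12\bar r^2+\gamma\big(\bar T-\mathrm{TV}_\mu(u)\big)+J(u)\ge H_{\gamma/\rho}(\bar\tau)+J(u)\ge\Phi(u).$$
For the middle inequality we used $\bar T-\mathrm{TV}_\mu(u)\ge(\bar\tau-\bar r)_+/\rho$ when $\rho>0$, and $\bar r\ge\bar\tau$ when $\rho=0$.

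By the upper bound, these are all equalities and $u$ minimizes $\Phi$. Since $H_{\gamma/\rho}$ is strictly increasing, $\bar\tau=\tau(u)$, and Lemma 1(a) gives $\hat\beta\to u$ strongly. Equality also forces $\bar r=\min(\bar\tau,\gamma/\rho)$, the unique minimizer in the definition of $H_{\gamma/\rho}$.

Finally, $\Phi$ is strictly convex if $\lambda>0$. It is also strictly convex if $\sigma>0$, because $\tau(u)=(\sigma^2+\langle\Sigma(u-\beta^\circ),u-\beta^\circ\rangle)^{1/2}$ then is. ∎

### F. Proof of Theorem 2

*A constraint on all limit points.* Let $\rho>0$. If $\rho=\infty$, put $\mathcal U=\{0\}$. Otherwise, let $\mathcal U$ be the set of $u\in L^2(\Omega)$ satisfying
$$\rho(1-\vartheta)\,\mathrm{TV}(u)\le\big(\tau(\vartheta u)-\tau(u)\big)_+\quad\text{for all }\vartheta\in[0,1).\tag{13}$$
We claim that, almost surely along a good subsequence, every sequence $\beta_N\in\mathcal M_N$ has a subsequence converging in $L^1$ to a point of $\mathcal U$.

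Let $J_N$ be the penalty that produced $\beta_N$, divided by $\lambda+\kappa+\gamma$. We may assume that the normalized weights converge to $(\bar\lambda,\bar\kappa,\bar\gamma)$. Let $\bar J$ be the corresponding continuum penalty. Optimality of $\beta_N$ gives
$$J_N(\beta_N)\le J_N(\beta)\quad\text{whenever }r_N(\beta)\le r_N(\beta_N).\tag{14}$$

Take $\beta=w_N$ from (12) with $\varphi=0$. Then $\limsup J_N(\beta_N)\le\bar\gamma\tau(0)/\rho$. If $\bar\gamma=0$ or $\rho=\infty$, this bound is zero. One of the three limiting weights is positive, so $\|\beta_N\|_1\to0$ by Lemma 1(b).

Otherwise $\mathrm{TV}_N(\beta_N)$ is bounded, and so is $r_N(\beta_N)\le r_N(0)$. By Proposition 5 and Lemma 1(b), a subsequence converges to some $u$, weakly in $L^2$ and strongly in $L^1$, with
$$\liminf J_N(\beta_N)\ge\bar J(u)+\frac{\bar\gamma}\rho\big(\tau(u)-\bar r\big)_+.$$

For general $\varphi$, use $\beta=\varphi^N+\vartheta_Nw_N$ in (14), where $\vartheta_N\in[0,1]$ is the smallest value with $r_N(\beta)\le r_N(\beta_N)$. Then $\vartheta_N\tau(\varphi)\to(\tau(\varphi)-\bar r)_+$, so
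$$\limsup J_N(\beta_N)\le\bar J(\varphi)+\frac{\bar\gamma}\rho\big(\tau(\varphi)-\bar r\big)_+.$$
Let $\varphi$ approximate $\vartheta u$ as in Lemma 1(c), and compare the last two displays. Since $\bar J(u)-\bar J(\vartheta u)\ge\bar\gamma(1-\vartheta)\mathrm{TV}(u)$, we obtain (13). This proves the claim.

*(i)* Here $\rho>\rho_c$. Convexity of $\tau$ gives
$$\tau(u)\ge\tau(0)-\frac{\langle g,u\rangle}{\tau(0)}\ge\tau(0)-\rho_c\mathrm{TV}(u).\tag{15}$$
With $\vartheta=0$, (13) then gives $\rho\,\mathrm{TV}(u)\le\rho_c\mathrm{TV}(u)<\infty$. Hence $\mathcal U=\{0\}$. The claim and (6) prove (i).

*(ii)* Here $\rho<\rho_c$. The one-sided derivative of $\Phi$ at $0$ in a direction $u$ of finite total variation is
$$\gamma\,\mathrm{TV}(u)-\min\Big\{1,\frac\gamma{\rho\,\tau(0)}\Big\}\langle g,u\rangle.$$
It is negative for some $u$, because $\gamma<\|g\|_*$ and $\rho\,\tau(0)<\|g\|_*$. So every minimizer $u$ satisfies
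$$H_{\gamma/\rho}(\tau(u))\le\min\Phi<H_{\gamma/\rho}(\tau(0)).$$
Theorem 1 and Lemma 1(a) complete the proof.

*(iii)* Let $\rho>0$ and $\sigma>0$. The set $\mathcal U$ is closed in $L^2$, since TV is lower semicontinuous. We have $\beta^\circ\ne0$ because $g\neq0$, and
$$\tau(\vartheta\beta^\circ)-\tau(\beta^\circ)=O\big((1-\vartheta)^2\big).$$
So $\beta^\circ$ violates (13) for $\vartheta$ close to $1$, and $\operatorname{dist}(\beta^\circ,\mathcal U)>0$. The claim and Fatou's lemma give the lower bound.

If $\rho=0$, take $\lambda=\kappa=0$. The minimizer of $\frac12\tau^2+\gamma\mathrm{TV}$ tends to $\beta^\circ$ as $\gamma\to0$, by comparison with smooth approximations of $\beta^\circ$. By Theorem 1, a sequence $\gamma_N$ tending to zero slowly enough is consistent. ∎

### G. Proof of Theorem 3

*(i)* Put $\varepsilon_N=\sqrt{N^{d-2}/n}\to0$, so that $\gamma=\mu\sqrt{\varepsilon_N}$. The field $p=a*\xi$ has bounded variance. By a union bound and Markov's inequality, for some $C\ge1$ and w.h.p.,
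$$\max_{V^+}|p_v|\le C\mu,\qquad N^{-d}\sum_{V^+}|p_v|^2\le\varepsilon_N^{-1/2}.$$
Use $p/(C\mu)$ as a competitor in (2). With (7), this gives
$$\frac{W(\beta)}{\sqrt n}=\varepsilon_NN^{1-d}(p,\nabla\beta)\le C\sqrt{\varepsilon_N}\,\big(\gamma\,\mathrm{TV}_{N,\mu}(\beta)+1\big).$$
At the minimizer, $\gamma\,\mathrm{TV}_{N,\mu}(\hat\beta)\le F_N(0)=O_P(1)$. Lemmas 4 and 1(a) then give $\|\hat\beta\|=O_P(1)$ and $\tau_N(\hat\beta)\le r_N(\hat\beta)+o_P(1)$.

For $\varphi\in C_c^\infty(\Omega)$ we have $\gamma\,\mathrm{TV}_{N,\mu}(\varphi^N)=O(\gamma/\mu)\to0$. Hence $r_N(\hat\beta)\le\tau(\varphi)+o_P(1)$. Letting $\varphi\to\beta^\circ$ gives $\tau_N(\hat\beta)\le\sigma+o_P(1)$. By Lemma 1(a), every weak limit point is $\beta^\circ$ and the convergence is strong.

*(ii)* Let $w$ be given by Proposition 6(b) with $\varphi=0$. It does not depend on the penalty. Since $Xw=y$, the penalty of $\hat\beta$ is at most that of $w$. So for at least one nonzero $\phi_i$, the corresponding sum is no larger at $\hat\beta$ than at $w$. Jensen's inequality and strict monotonicity then give one of
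$$\frac1{|V|}\sum_V|\hat\beta_v|\le|w|_\infty,\qquad\frac1{|V^+|}\sum_{V^+}N|\nabla\hat\beta_v|\le2\sqrt d\,N|w|_\infty.$$
By Lemma 1(b), $\|\hat\beta\|_1\le CN|w|_\infty$ in both cases. If $\phi_1=0$, the first alternative holds and $\|\hat\beta\|_1\le C|w|_\infty$. The bound on $\tau_N$ follows from (6).

*(iii)* Put $c=\gamma/\rho$. For smooth $\varphi$,
$$H_c(\tau(u_\mu))\le H_c(\tau(\varphi))+\frac\gamma{2\mu}\int|\nabla\varphi|^2.$$
So $\tau(u_\mu)\to\sigma$ as $\mu\to\infty$, which means $u_\mu\to\beta^\circ$.

Cutting off test fields near $\overline\Omega$ gives $\mathrm{TV}_\mu\ge\mathrm{TV}-\mu|\Omega|/2$, since the star-shape condition implies $|\overline\Omega|=|\Omega|$. The function $H_c$ is increasing and $c$-Lipschitz, so (15) yields
$$\Phi(0)\ge\Phi(u_\mu)\ge\Phi(0)+\gamma\Big(1-\frac{\rho_c}\rho\Big)\mathrm{TV}(u_\mu)-\frac{\gamma\mu|\Omega|}2.$$
This is the stated bound. ∎
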